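\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\RLF}{R_{\mathsf{LF}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\poi}{\operatorname{poi}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smed}{s_{\mathrm{med}}}
\newcommand{\smax}{s_{\max}}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\one}{\mathbf 1}

\title{Sharp Thresholds for Asymmetric Likelihood-Free Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asymmetric likelihood-free hypothesis testing, a tester receives $s_P$ and $s_Q$ samples from unknown distributions $P,Q$ on $[n]$ with $\tv(P,Q)\geq\eps$, and must decide which of the two produced $s_D$ further samples. Kumar, Pote and Scarlett found the feasible budgets for error $1/3$ up to polylogarithmic factors in $n$. We find them up to universal constants, for every pair of error probabilities at most $1/3$. We then locate the boundary of the feasible region up to a factor $1+o(1)$ when $\eps\to0$ and the median budget is $o(n/\eps^2)$. This holds uniformly in the two error probabilities and in the ratios between the budgets.

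The sharp threshold also determines how to divide a simulation budget in this regime. An even split between $P$ and $Q$ is best when the simulation budget exceeds $s_D$. Otherwise it is best to simulate only one of the two distributions.
\end{abstract}

\section{Introduction}

Many scientific models can be sampled although their likelihoods are out of reach. Likelihood-free hypothesis testing (LFHT) \citep{GP24} models the choice between two of them. There are unknown distributions $P,Q$ on $[n]$ with $\tv(P,Q)\geq\eps$, and a target $D$ equal to one of them. From $s_P,s_Q,s_D$ independent samples of $P,Q,D$, we must say which.

\citet{KPS26} showed that unequal reference budgets $s_P\neq s_Q$ can save polynomially many target samples, and described the feasible triples for error $1/3$. Their upper and lower bounds differ by polylogarithmic factors in $n$, and they leave open the optimal dependence on the error probability. We strengthen their theorem in two steps.

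First, we remove the logarithmic factors and obtain the optimal dependence on both error probabilities (Theorem~\ref{thm:const}). Consider their example, in which $\eps$ is constant, $s_P=n$ and $s_Q=n^{3/4}$, and for which they prove $s_D=\widetilde\Theta(n^{1/4})$. We obtain $s_D=\Theta(n^{1/4}\log(1/\delta))$ for every error probability $\delta\in[e^{-\sqrt n},1/3]$. The reference budgets stay fixed over this whole range, whereas a majority vote would multiply them by $\log(1/\delta)$.

Second, we identify the leading constant (Theorem~\ref{thm:sharp}). For instance, suppose that $\eps\to0$, $\delta\to0$ and all three budgets are $o(n)$. Then the threshold for error $\delta$ is
\begin{align*}
\log\frac1\delta=(e+o(1))\,\frac{\eps^4}{n^2}\cdot
\frac{s_D\bigl[2s_Ps_Q(s_P+s_Q)+s_D(s_P^2+s_Q^2)\bigr]}{s_P+s_Q+s_D}.
\end{align*}
The theorem also covers constant error probabilities and budgets larger than $n$.

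\subsection{Application to Budget Allocation}

Suppose that the target samples are given, and we can afford $s_P+s_Q=t$ simulations. When $t\leq s_D$, all ways of splitting $t$ are equivalent up to constants, so only a sharp result can compare them. We show in Section~\ref{sec:app} that the best split changes abruptly at $t=s_D$, from $(t,0)$ to $(t/2,t/2)$.

\section{Preliminaries and Background}

The hypotheses are $H_0\colon D=P$ and $H_1\colon D=Q$. Throughout, $\delta_0,\delta_1\in(0,1/3]$, and the references are named so that $s_P\geq s_Q$. An integer triple $(s_P,s_Q,s_D)$ belongs to $\RLF(\eps,\delta_0,\delta_1)$ if some test with these budgets errs with probability at most $\delta_\beta$ under $H_\beta$, for both $\beta\in\{0,1\}$ and all $P,Q$ with $\tv(P,Q)\geq\eps$. Let $\smed$ and $\smax$ be the median and the largest budget, and put
\begin{gather*}
s=s_P+s_Q+s_D,\qquad \lambda=s/n,\qquad \rho=(a,b,c)=(s_P,s_Q,s_D)/s,\\
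m=\min\{s_P,s_D\},\qquad \alpha=\max\{1,n/\smax\}.
\end{gather*}
We write $\poi_x(j)=e^{-x}x^j/j!$, and $\bPhi$ for the standard Gaussian upper tail. The error requirements enter through
\begin{align*}
L=\log\frac1{\min\{\delta_0,\delta_1\}},\qquad z_\beta=\bPhi^{-1}(\delta_\beta)\geq0.4,\qquad Z=z_0+z_1 .
\end{align*}
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants; for example, $Z^2\asymp L$. Since
\begin{align}\label{eq:tail}
\bPhi(z+t)\leq e^{-zt}\,\bPhi(z)\qquad(z,t\geq0),
\end{align}
changing $\delta_\beta$ by a factor $1+o(1)$ changes $z_\beta$ by a factor $1+o(1)$. For a function $u$, we write $u^{\otimes k}(\ell_1,\dots,\ell_k)=\prod_j u(\ell_j)$.

\paragraph{The known asymmetric bound.}
For $n\geq10$ and $\eps\leq1/8$, Theorem~1 of \citet{KPS26} states that, up to polylogarithmic factors in $n$, the region $\RLF(\eps,\frac13,\frac13)$ is given by
\begin{align}\label{eq:KPS}
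s_D\geq\frac1{\eps^2},\qquad s_P\geq\frac{\sqrt{n\alpha}}{\eps^2},\qquad s_D(s_Q+s_D)\geq\frac{n\alpha}{\eps^4}.
\end{align}
Our proofs do not use this result.

\subsection{Related Work}

\paragraph{Distribution testing.}
When $s_Q=0$, LFHT is closeness testing with unequal sample sizes. Its complexity is known up to constants, both for constant error \citep{BV15,DK16} and for small error \citep{DGKPP21}. Dividing a quadratic statistic by the pooled count of each element, as we do, goes back to the closeness testers of \citet{ADJOPS12} and \citet{CDVV14}.

\paragraph{LFHT.}
\citet{Z88} and \citet{G89} studied error exponents on a fixed alphabet. \citet{KWTV13} and \citet{HM12} allowed growing alphabets, with all probabilities $O(1/n)$. The latter paper finds the order of the error exponent for sparse samples, and shows that the plain $\ell_2$ classifier does not attain it. \citet{GP24} introduced the minimax formulation used here. \citet{GHP23} determined the region for $s_P=s_Q$ up to constants, including the dependence on the error probability. Thus the slices $s_Q=0$ and $s_Q=s_P$ of Theorem~\ref{thm:const} were known for $\delta_0=\delta_1$. Between these slices, the best result we know of is \eqref{eq:KPS}. Our hard instances generalize the heavy/light construction used by \citet{GHP23} and \citet{KPS26}, with random signs as in \citet{P08}.

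\paragraph{Sharp constants.}
For uniformity testing, leading constants were studied by \citet{HM13} and \citet{GuP22} for vanishing error, and by \citet{K23,K26} for constant error. The plan of optimizing a variance while keeping the growth of the statistic linear appears in \citet{GuP22}. Obtaining a test and a least favorable prior from one convex problem is classical for Gaussian models \citep{IS03}; see also \citet{DMVW23} for identity testing. In these works the null distribution is known. In LFHT both hypotheses are composite, and the adversary also chooses the masses common to $P$ and $Q$.

\section{Main Results}

The first result holds for all budgets. The symbol $\asymp$ between regions means that the inequalities are sufficient when their right-hand sides are multiplied by a large universal constant, and necessary when they are multiplied by a small one.

\begin{theorem}\label{thm:const}
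For all $n\geq2$, $\eps\in(0,1/8]$ and $\delta_0,\delta_1\in(0,1/3]$,
\begin{align*}
\RLF(\eps,\delta_0,\delta_1)\asymp\left\{(s_P,s_Q,s_D):\
s_D\geq\frac L{\eps^2},\quad
s_P\geq\frac{\sqrt{n\alpha L}+L}{\eps^2},\quad
s_D(s_Q+s_D)\geq\frac{n\alpha L}{\eps^4}\right\}.
\end{align*}
\end{theorem}

The sharp threshold involves two quantities. The first describes the interaction of the three budgets:
\begin{align}\label{eq:G}
g_0=b^2c(2a+c),\qquad g_1=a^2c(2b+c),\qquad g=g_0+g_1,\qquad G=s^2g.
\end{align}
The second depends only on $\lambda$. Call a random vector $(A,B)$ a \emph{profile} if it takes finitely many values and satisfies $A>0$, $B\geq0$, $\E A\leq1$ and $\E B=1$. One should think of $A/n$ as the mass of a random domain element, and of $2\eps B/n$ as the gap between $P$ and $Q$ there. Define
\begin{align}\label{eq:kappa}
J_j=\frac{\bigl(\E[B^2\poi_{\lambda A}(j)]\bigr)^2}{\E[A^2\poi_{\lambda A}(j)]},\qquad
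\kappa(\lambda)=\inf_{\text{profiles}}\ \sum_{j\geq0}J_j,\qquad
\mu^2=\frac{8\,\kappa(\lambda)\,G\,\eps^4}{n}.
\end{align}

\begin{theorem}\label{thm:sharp}
For every $\gamma\in(0,1)$ there is $\xi>0$ such that the following holds for all $\delta_0,\delta_1\in(0,1/3]$ whenever $s_P,s_D\geq1$ and $\eps^2(1+\smed/n)\leq\xi$:
\begin{align*}
\mu\geq(1+\gamma)Z&\ \Longrightarrow\ (s_P,s_Q,s_D)\in\RLF(\eps,\delta_0,\delta_1),\\
\mu\leq(1-\gamma)Z&\ \Longrightarrow\ (s_P,s_Q,s_D)\notin\RLF(\eps,\delta_0,\delta_1).
\end{align*}
The function $\kappa$ is continuous and satisfies
\begin{align}\label{eq:kappa-lim}
\kappa(\lambda)\asymp\min\{1,\lambda\},\qquad
\lim_{\lambda\to0}\kappa(\lambda)/\lambda=e,\qquad
\lim_{\lambda\to\infty}\kappa(\lambda)=1 .
\end{align}
\end{theorem}

In other words, the achievable errors are those of testing between two unit-variance Gaussians whose means differ by $(1+o(1))\mu$. The largest budget is unrestricted. As a check, taking $s_P\to\infty$, $s_Q=0$ and $\delta_0=\delta_1\to0$ gives $s_D=(1+o(1))\sqrt{nL}/\eps^2$, which agrees with the constant of \citet{GuP22} for uniformity testing.

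We record some properties of $G$ for later use. Since $g_0\leq g_1$, we have $G\asymp m\,\smed\asymp\min\{s_P^2,s_D(s_Q+s_D)\}$. The conditions of Theorem~\ref{thm:const} are therefore equivalent to
\begin{align}\label{eq:equiv}
m\eps^2\gtrsim L\qquad\text{and}\qquad \frac{G\eps^4}{n\alpha}\gtrsim L .
\end{align}
For $\eps\to0$, Theorem~\ref{thm:sharp} covers exactly the budgets for which the second left-hand side is negligible compared with the first. Next, let $G_\infty=s_D(2s_Q+s_D)$ if $s_P\geq s_D$, and $G_\infty=s_P^2+s_Q^2$ otherwise. Then $G_\infty\asymp G$, and \eqref{eq:G} gives
\begin{align}\label{eq:G-lim}
G\sim G_\infty\ \text{ if }\smed=o(\smax),\qquad
G\sim\Bigl(\frac{s_Ps_D}{s_P+s_D}\Bigr)^2\ \text{ if }s_Q=o(m).
\end{align}

It suffices to prove Theorem~\ref{thm:sharp} along sequences with $\eps^2(1+\smed/n)\to0$, and we may pass to subsequences. Along such a sequence, $s^*:=\sqrt{n(n+\smed)}/\eps$ satisfies $n+\smed=o(s^*)$ and $s^*=o(n/\eps^2)$. Also $\mu^2\lesssim\eps^4m\,\smed/n$, so
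\begin{align}\label{eq:L-small}
L=O(\mu^2)\quad\Longrightarrow\quad L=o(\min\{m,n\}).
\end{align}

\subsection{Proof Ideas}

We pool the samples and label each one by its source. Given the pooled counts, the labels are independent, and our test is a weighted sum over pairs of labels that fall on the same element. The weights decay like the inverse of the pooled count, so no sample has much influence. This replaces the flattening step of \citet{KPS26}, which is the source of their logarithms, and it gives Gaussian tails.

The main difficulty is that the label distribution at an element can be far from $\rho$. With very unequal budgets, this can raise the variance by an unbounded factor. We perturb the natural kernel slightly, and show that the excess variance is then bounded by a constant times the signal, under both hypotheses and for all ratios of the budgets (Lemma~\ref{lem:labels}). The analysis then separates: the labels contribute $G$, and the best choice of weights contributes $\kappa$.

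For the lower bound, we perturb $P$ and $Q$ so that the pooled counts have the same law under both hypotheses. The leading term of the resulting $\chi^2$-divergence separates in the same way. Two profiles explain the limits in \eqref{eq:kappa-lim}. The \emph{flat} profile $A=B=1$ has $J_j=\poi_\lambda(j)$, so $\kappa\leq1$. For $\lambda\leq1$ and $t\in(0,1)$, the \emph{heavy/light} profile equals $(1/\lambda,0)$ with probability $(1-t)\lambda$ and $(t,B_0)$ otherwise, where $B_0=1/(1-(1-t)\lambda)$. Keeping only the heavy value in the denominator of $J_j$ gives
\begin{align}\label{eq:heavy}
J_j\leq\frac{B_0^2\poi_{t\lambda}(j)^2}{(1-t)\lambda^{-1}\poi_1(j)}\leq\frac{e\lambda B_0^2}{1-t}\cdot\frac{\lambda^{2j}}{j!}.
\end{align}

\section{Upper Bound}

A \emph{weight} is a function $w\colon\{2,3,\dots\}\to(0,\infty)$ such that $kw(k)$ is constant for all large $k$. We set $w(0)=w(1)=0$. With $N\sim\Poi(x)$, define
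\begin{align*}
W(x)=\E\,w(N+2),\qquad V(x)=x^2\,\E\,w(N+2)^2,\qquad
\kappa_w(\lambda)=\inf_\Lambda\frac{\lambda^2}{\bigl(\E[1/W(\Lambda)]\bigr)^2\,\E V(\Lambda)},
\end{align*}
where $\Lambda\geq0$ takes finitely many values and has $\E\Lambda\leq\lambda$. Note that $x^2W(x)=\E[N(N-1)w(N)]$ and $V(x)=\E[N(N-1)w(N)^2]$.

\begin{lemma}\label{lem:weights}
Let $\lambda>0$ and $t\in(0,1]$.
\begin{enumerate}
\item[(i)] $\kappa(\lambda)=\sup_w\kappa_w(\lambda)$.
\item[(ii)] $t^2\kappa_w(\lambda)\leq\kappa_w(t\lambda)\leq\kappa_w(\lambda)/t$, and the same holds for $\kappa$.
\item[(iii)] For $w(k)=1/k$, we have $\kappa_w(\lambda)\geq\min\{1,\lambda\}/9$, and $\kappa_w(\lambda)\to1$ as $\lambda\to\infty$.
\item[(iv)] For $w(k)=\one\{k=2\}+t/k$, we have $\liminf_{\lambda\to0}\kappa_w(\lambda)/\lambda\geq(e^{-1/2}+t)^{-2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:weights}. Together with the two profiles above, the lemma gives \eqref{eq:kappa-lim} and the continuity of $\kappa$ and $\kappa_w$. Both upper bounds come from the following finite-sample statement.

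\begin{proposition}\label{prop:ub}
For every weight $w$ and $\gamma\in(0,1]$ there is a constant $C_0$ with the following property. Suppose that the three batches have independent Poisson sizes with means $s_P,s_Q,s_D$, and that
\begin{align}\label{eq:ub}
\frac{8\kappa_w(\lambda)G\eps^4}{n}\geq(1+\gamma)^2Z^2,\qquad \frac{G\eps^2}{n+s}\geq C_0Z^2 .
\end{align}
Then the test of Section~\ref{sec:alg} errs with probability at most $\delta_\beta$ under $H_\beta$.
\end{proposition}

\paragraph{Sufficiency in Theorem~\ref{thm:const}.}
Assume \eqref{eq:equiv} with large constants. Reduce the largest budget to $\max\{n,\smed\}$ if it exceeds this value, and set $s_Q=0$ if $s_Q<m$. This preserves $m$, $\smed$ and $\alpha$, and hence \eqref{eq:equiv}. Now $n+s\lesssim\max\{n,\smed\}$, so
\[
\frac{G\eps^2}{n+s}\gtrsim\min\Bigl\{\frac{G\eps^2}n,\ m\eps^2\Bigr\},
\]
which is at least a large multiple of $L$. For $w(k)=1/k$ we have $\kappa_w(\lambda/2)\gtrsim1/\alpha$. Thus Proposition~\ref{prop:ub} applies with $\gamma=1$, errors $\delta_\beta/2$, and Poisson means equal to half the budgets. Each nonzero budget is at least $m$, so some Poisson size exceeds its budget with probability at most $3e^{-\Omega(m)}\leq e^{-L}/2$.

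\paragraph{Sufficiency in Theorem~\ref{thm:sharp}.}
Take a sequence with $\mu\geq(1+\gamma)Z$, so that \eqref{eq:L-small} applies. Reduce the largest budget to $\lceil s^*\rceil$ if it exceeds this value, and set $s_Q=0$ if $s_Q\leq\sqrt{Lm}=o(m)$. By \eqref{eq:kappa-lim}, \eqref{eq:G-lim} and Lemma~\ref{lem:weights}(ii), this changes $\mu$ by a factor $1+o(1)$.

Use Poisson means equal to $1-\gamma/10$ times the budgets. Every nonzero budget is $\omega(L)$, so some budget is exceeded with probability $o(e^{-L})$. Lowering the target errors by this amount changes $Z$ by a factor $1+o(1)$.

Pass to a subsequence on which $\lambda$ converges in $[0,\infty]$. In each case, Lemma~\ref{lem:weights} supplies one weight $w$ with $\kappa_w(\lambda)\geq(1-\gamma/10)^2\kappa(\lambda)$ eventually. By Lemma~\ref{lem:weights}(ii), the Poisson means retain at least a fraction $(1-\gamma/10)^2$ of $\mu$. Since $(1-\gamma/10)^3(1+\gamma)>1+\gamma/3$, the first condition in \eqref{eq:ub} eventually holds with $\gamma/3$ in place of $\gamma$. The second follows from the first, because $\kappa_w\leq1$ and $n+s=o(n/\eps^2)$.

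\subsection{Our Algorithm}\label{sec:alg}

On the labels $\ell\in\{P,Q,D\}$, define
\begin{align*}
u_1(\ell)=\one\{\ell=P\}-a,\qquad u_0(\ell)=\one\{\ell=Q\}-b,\qquad
h=u_1^{\otimes2}-(1+\eta r)\,u_0^{\otimes2},\qquad r=\frac c{b+c}.
\end{align*}
Here $\eta\leq1/10$ is a sufficiently small absolute multiple of $\gamma$. In the analysis, $C$ and $C_1$ denote constants that depend only on $w$ and $\gamma$, while the constant in $O(\eta)$ is absolute.

\begin{framed}
\noindent\textbf{Weighted collision test}
\begin{enumerate}
\item Pool the three batches. Let $N_i$ be the number of samples equal to $i$, and let $\ell_{i1},\dots,\ell_{iN_i}$ be their labels.
\item Compute
\[
T=\sum_iw(N_i)\sum_{j\neq j'}h(\ell_{ij},\ell_{ij'}),\qquad
\hat\sigma^2=2g\sum_iN_i(N_i-1)w(N_i)^2,\qquad
\zeta=\frac{g_1z_0-g_0z_1}{g}.
\]
\item Return $D=Q$ if $T>(1+\gamma/2)\zeta\hat\sigma+C_1Z^2$, and $D=P$ otherwise.
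\end{enumerate}
\end{framed}

The test does not use $\eps$. The inner sum in $T$ is a quadratic polynomial in the three counts at $i$, so the test needs $O(n+s)$ arithmetic operations in expectation.

\subsection{Expectation, Variance, and Correctness}

Fix an instance of $H_\beta$, and let $\pm$ stand for $+$ if $\beta=1$ and for $-$ if $\beta=0$. The $N_i$ are independent Poisson variables with means $\lambda_i=s_PP(i)+s_QQ(i)+s_DD(i)$. Given these counts, and listing the samples in random order, the labels are independent. Those at $i$ have law $\rho_i=(s_PP(i),s_QQ(i),s_DD(i))/\lambda_i$, where we take $\rho_i=\rho$ if $\lambda_i=0$. Write the Hoeffding decomposition under $\rho_i$ as
\[
\pm h(\ell,\ell')=\psi_i+h_i'(\ell)+h_i'(\ell')+h_i''(\ell,\ell').
\]
Here $\psi_i$ is a constant, $h_i'$ has mean zero, and $h_i''$ is \emph{degenerate}, meaning that it has mean zero in each argument when the other is fixed. The following four lemmas are proved in Appendix~\ref{app:ub}. Norms are $L^2$ norms under independent labels.

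\begin{lemma}\label{lem:labels}
For every $i$, we have $0\leq\psi_i\leq2$ and
\begin{gather*}
\lambda_i^2\psi_i\geq(1-\eta)g_\beta s^2(P(i)-Q(i))^2,\\
\|h_i'\|\leq C\sqrt{\psi_i},\qquad
\|h_i''\|\leq(1+O(\eta))\sqrt g+C\sqrt{\psi_i}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $\ell_1,\dots,\ell_k$ be i.i.d., let $\varphi$ be a symmetric degenerate kernel with $|\varphi|\leq K$, and let $F=\sum_{j\neq j'}\varphi(\ell_j,\ell_{j'})$. Then $\E F=0$ and $\E F^2=2k(k-1)\|\varphi\|^2$. For every integer $t\geq3$, we have $|\E F^t|\leq t!\,(e^2k)^tK^{t-2}\|\varphi\|^2$.
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $X_1,\dots,X_n$ be independent, centered and bounded, with $|\E X_i^t|\leq t!\,K^{t-2}\E X_i^2$ for all integers $t\geq3$. Let $v^2=\sum_i\E X_i^2$. There is a constant $C_\eta$, depending only on $\eta$, such that for all $z\geq0.4$,
\[
\Pr\Bigl[\sum_iX_i>(1+\eta)zv+C_\eta Kz^2\Bigr]\leq\bPhi(z).
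\]
\end{lemma}

\begin{lemma}\label{lem:counts}
The variable $M=\sum_iN_i(N_i-1)w(N_i)\psi_i$ satisfies $\Pr[M<(1-\eta)\E M-Cx]\leq e^{-x}$ for all $x\geq0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:ub}]
Put
\[
S=s^2\sum_iW(\lambda_i)(P(i)-Q(i))^2,\qquad \sigma^2=\E\hat\sigma^2=2g\sum_iV(\lambda_i).
\]
By Cauchy--Schwarz, $S\geq4s^2\eps^2/\sum_iW(\lambda_i)^{-1}$. We apply the definition of $\kappa_w$ to $\Lambda=\lambda_I$, with $I$ uniform on $[n]$. We also use $g_1\geq g/2$ and the bound $1/W(x)\leq C(x+2)$, which follows from Jensen's inequality. Then \eqref{eq:ub} gives
\begin{align}\label{eq:signal}
gS\geq(1+\gamma)Z\sigma,\qquad g_1S\geq\frac{G\eps^2}{C(n+s)}\geq\frac{C_0}{C}Z^2 .
\end{align}
Lemma~\ref{lem:labels} also gives $\E M\geq(1-\eta)g_\beta S$.

The Hoeffding decomposition yields $\pm T=M+T'+T''$, where
\[
T'=\sum_i2(N_i-1)w(N_i)\sum_jh_i'(\ell_{ij}),\qquad
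T''=\sum_iw(N_i)\sum_{j\neq j'}h_i''(\ell_{ij},\ell_{ij'}).
\]
Condition on the counts, and recall that $kw(k)\leq C$. The sum $T'$ consists of independent centered terms bounded by $C$, and its variance is at most $CM$ by Lemma~\ref{lem:labels}. By Lemma~\ref{lem:moments}, the terms of $-T''$ indexed by $i$ satisfy the assumption of Lemma~\ref{lem:sum} with $K=C$. By Lemma~\ref{lem:labels} and Minkowski's inequality, $T''$ has standard deviation at most $(1+O(\eta))\hat\sigma+C\sqrt M$.

Set $z=(1+20\eta)z_\beta$ and $x=\log(1/(\eta\bPhi(z)))\leq Cz^2$. Consider the four inequalities
\begin{align*}
T''&\geq-(1+O(\eta))z\hat\sigma-Cz\sqrt M-Cz^2,&
T'&\geq-Cz\sqrt M-Cz^2,\\
M&\geq(1-\eta)^2g_\beta S-Cz^2,&
\hat\sigma&\leq\sigma+Cz .
\end{align*}
The first fails with probability at most $\bPhi(z)$ by Lemma~\ref{lem:sum}. Each of the others fails with probability at most $e^{-x}$. For $M$ this is Lemma~\ref{lem:counts}. For $T'$ and $\hat\sigma$ it is Bernstein's inequality, since $\hat\sigma^2$ is a sum of independent terms in $[0,C]$. By \eqref{eq:tail}, the total failure probability is at most $(1+3\eta)\bPhi(z)\leq\delta_\beta$.

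Suppose that all four hold. Since $Cz\sqrt M\leq\eta M+C^2z^2/\eta$, we obtain
\begin{align*}
\pm T&\geq(1-3\eta)g_\beta S-(1+O(\eta))z_\beta\hat\sigma-CZ^2\\
&\geq\eta g_\beta S+(1+\gamma/2)\Bigl(\frac{g_\beta}gZ-z_\beta\Bigr)\hat\sigma-C_1Z^2 .
\end{align*}
The second step bounds $(1-4\eta)g_\beta S$ using \eqref{eq:signal}, the inequality $\sigma\geq\hat\sigma-Cz$, and the choice of $\eta$. It also fixes $C_1$, which does not depend on $C_0$. Now $g_\beta Z/g-z_\beta=\pm\zeta$. Under $H_0$, the statistic $T$ is therefore at most the threshold. Under $H_1$, it exceeds the threshold by at least $\eta g_1S-2C_1Z^2$, which is positive by \eqref{eq:signal} when $C_0$ is large.
\end{proof}

\section{Lower Bound}

If a test between laws $\mathbb P_0,\mathbb P_1$ has errors at most $\frac65\delta_0$ and $\frac65\delta_1$, both of which are at most $\frac25$, then data processing gives
\begin{align}\label{eq:KL}
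\max\{\KL(\mathbb P_0\|\mathbb P_1),\KL(\mathbb P_1\|\mathbb P_0)\}\gtrsim L .
\end{align}
Let $P_\pm=(\frac{1\pm\eps}2,\frac{1\mp\eps}2)$. These distributions are at distance $\eps$, and both of their KL divergences are $O(\eps^2)$. Compare the $H_0$-instance $(P,Q,D)=(P_+,P_-,P_+)$ with the $H_1$-instances $(P_+,P_-,P_-)$ and $(P_-,P_+,P_+)$. By \eqref{eq:KL}, every feasible triple has $s_D\eps^2\gtrsim L$ and $(s_P+s_Q)\eps^2\gtrsim L$. This proves the first condition in \eqref{eq:equiv}. The second condition and the sharp bound use a common construction.

\subsection{Construction}

Fix $\gamma\in(0,1/8]$ and a profile $(A,B)$, and let $\eps'=(1+\gamma)\eps$. Let $\Theta$ be $2\eps'B/A$ times an independent uniform sign. We require $\theta:=\max|\Theta|\leq1/2$. Draw independent copies $(A_i,B_i,\Theta_i)$ for $i<n$. Under $H_\beta$, assign to the source $\ell\in\{P,Q,D\}$ the masses
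\begin{align}\label{eq:masses}
\omega_\ell(i)=\frac{A_i}n\bigl(1+\Theta_i\phi_\beta(\ell)\bigr)\quad(i<n),\qquad \omega_\ell(n)=1-\E A,
\end{align}
where $\phi_\beta=u_\beta$. Normalizing these vectors gives $P,Q,D$, with $D=P$ if $\beta=0$ and $D=Q$ if $\beta=1$.

We observe independent counts with laws $\Poi(s_\ell\,\omega_\ell(i))$. Element $n$ carries no information. Since $\phi_\beta$ is centered under $\rho$, the observation at $i<n$ can be generated by drawing $N\sim\Poi(\lambda A_i)$ and then $N$ labels with law $\rho(\ell)(1+\Theta_i\phi_\beta(\ell))$. Let $\M_\beta$ be the law of this label sequence, averaged over $(A_i,\Theta_i)$. With norms taken under $\rho$, put
\[
G'=s^2\,\|\phi_1^{\otimes2}-\phi_0^{\otimes2}\|^2 .
\]
For $\phi_\beta=u_\beta$, this equals $s^2[a^2(1-a)^2+b^2(1-b)^2-2a^2b^2]=G$.

\paragraph{A variant that ignores the largest budget.}
Use the flat profile, and let $\ell_*=P$ if $s_P\geq s_D$ and $\ell_*=D$ otherwise. In \eqref{eq:masses}, take $\phi_0=(0,1,0)$. Take $\phi_1=(0,1,1)$ if $\ell_*=P$, and $\phi_1=(1,0,0)$ if $\ell_*=D$. The vector $\omega_{\ell_*}$ is now deterministic and the same under both hypotheses. A tester can simulate those counts, so it loses nothing if we replace them by any others.

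Given $\tilde s\geq2\smed$, recompute $s,\lambda,\rho$ with $\tilde s$ in place of $s_{\ell_*}$, and reset $\phi_\beta(\ell_*)$ so that $\phi_\beta$ is centered under the new $\rho$. We still have $|\phi_\beta|\leq1$, and the counts from the other two sources keep their joint law. Define $\M_\beta$, $G'$ and $J_j$ from these new values.

If $\ell_*=P$, then $\|\phi_1\|^2=(b+c)/a$, $\|\phi_0\|^2\leq b/a$ and $\langle\phi_0,\phi_1\rangle=b/a$. If $\ell_*=D$, then $\|\phi_1\|^2\leq a/c$ and $\|\phi_0\|^2\leq b/c$. In both cases,
\begin{align}\label{eq:variant}
G'=s^2\bigl(\|\phi_1\|^4+\|\phi_0\|^4-2\langle\phi_0,\phi_1\rangle^2\bigr)\leq(1+2\smed/\tilde s)^2\,G_\infty .
\end{align}

The next three lemmas are proved in Appendix~\ref{app:lb}. The first two apply to both versions of the construction.

\begin{lemma}\label{lem:valid}
Suppose that $\eps\leq1/8$, $A\leq K\max\{1,1/\lambda\}$, $B\leq K$, and $(s_P,s_Q,s_D)/(1+\gamma)\in\RLF(\eps,\delta_0,\delta_1)$. Then some test between $\M_0^{\otimes(n-1)}$ and $\M_1^{\otimes(n-1)}$ has errors at most $\delta_\beta+C\exp(-\min\{n,s_Q,s_D\}/C)$, where $C$ depends only on $K$ and $\gamma$.
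\end{lemma}

\begin{lemma}\label{lem:chi}
For $\beta\in\{0,1\}$, let $X_\beta=d\M_{1-\beta}/d\M_\beta-1$, and let $\E_\beta$ denote expectation under $\M_\beta$. Then
\begin{align*}
\E_\beta X_\beta^2&\leq\frac{8G'\eps'^4}{n^2}\sum_{k\geq2}J_{k-2}\,e^{2k\theta^2},\\
\E_\beta\min\{X_\beta^2,X_\beta^4\}&\lesssim\frac{G'\eps'^4}{n^2}\sum_{k\geq2}J_{k-2}\bigl(e^{6k\theta^2}-1\bigr).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:gauss}
Consider a sequence with $n\to\infty$, and numbers $\bar\mu>0$ bounded away from zero. Suppose that $n\E_\beta X_\beta^2\leq\bar\mu^2$ and $n\E_\beta\min\{X_\beta^2,X_\beta^4\}=o(\bar\mu^2)$ for both $\beta$. If tests between $\M_0^{\otimes n}$ and $\M_1^{\otimes n}$ have errors at most $\bPhi(y_0)$ and $\bPhi(y_1)$, with $y_0,y_1\geq0$, then $y_0+y_1\leq(1+o(1))\bar\mu$.
\end{lemma}

\subsection{Necessity in Theorem~\ref{thm:const}}

Take a feasible triple, and let $C_2$ be a large universal constant. If $\smed\geq n/(C_2\eps^2)$, then $\alpha\lesssim1$, and $G\eps^4/(n\alpha)\gtrsim m\eps^2\gtrsim L$ as required.

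Otherwise, $n\geq C_2\eps^2m\gtrsim C_2L$. Raise $s_Q$ to $m$ if it is smaller. Then multiply all budgets by a large integer constant and by $1+\gamma$, where $\gamma=1/8$. This changes $G/\alpha$ by at most a constant factor, keeps $\smed\lesssim n/\eps^2$, and makes $\min\{n,s_Q,s_D\}$ at least a large multiple of $L$. We distinguish two cases.
\begin{enumerate}
\item If $\lambda\leq1$, use the heavy/light profile with $t=3/4$. Then $B_0\leq4/3$ and $\theta\leq4\eps\leq1/2$. By \eqref{eq:heavy}, the first sum in Lemma~\ref{lem:chi} is $O(\lambda)$.
\item If $\lambda>1$, use the variant with $\tilde s=2\smed$. Then $G'\lesssim G$, $\theta=2\eps'$, and the recomputed $\lambda$ is $O(\eps^{-2})$. The first sum in Lemma~\ref{lem:chi} is $\exp(4\theta^2+\lambda(e^{2\theta^2}-1))=O(1)$.
\end{enumerate}
In both cases, Lemma~\ref{lem:valid} with $K=2$ gives a test with errors at most $\frac65\delta_\beta$. Since KL divergence is additive and is bounded by $\chi^2$-divergence, \eqref{eq:KL} yields
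\[
L\lesssim n\max_\beta\E_\beta X_\beta^2\lesssim\frac{G\eps^4}{n\alpha}.
\]
This completes the proof of Theorem~\ref{thm:const}.

\subsection{Necessity in Theorem~\ref{thm:sharp}}

Take a sequence of feasible triples with $\eps^2(1+\smed/n)\to0$. We show that $Z\leq(1+O(\gamma)+o(1))\mu$ for every fixed $\gamma\leq1/8$. By Theorem~\ref{thm:const} and \eqref{eq:kappa-lim}, we have $\mu^2\gtrsim L\geq1$, so \eqref{eq:L-small} applies.

Raise $s_Q$ to $\lceil\sqrt{Lm}\rceil=o(m)$ if it is smaller, and multiply all budgets by $1+\gamma$. This changes $\mu$ by a factor $1+O(\gamma)+o(1)$, and makes $\min\{n,s_Q,s_D\}=\omega(L)$. Pass to a subsequence with $\lambda\to\lambda_*\in[0,\infty]$, and write $\kappa=\kappa(\lambda)$. Choose the construction as follows.
\begin{enumerate}
\item If $\lambda_*=0$, use the heavy/light profile with $t=\gamma$, for which \eqref{eq:heavy} holds.
\item If $0<\lambda_*<\infty$, fix a profile that attains $\kappa(\lambda_*)$ within a factor $1+\gamma$. Here $J_j=O(\E\poi_{\lambda A}(j))$, so $\sum_jJ_j$ is continuous in $\lambda$.
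\item If $\lambda_*=\infty$, use the flat profile when $\smax\leq s^*$, and the variant with $\tilde s=s^*$ otherwise.
\end{enumerate}
By \eqref{eq:kappa-lim}, \eqref{eq:G-lim} and \eqref{eq:variant}, each choice satisfies
\begin{gather*}
G'\leq(1+o(1))G,\qquad \sum_jJ_j\leq(1+O(\gamma)+o(1))\kappa,\\
\sum_jJ_je^{j/(1+\lambda)}=O(\kappa),\qquad(1+\lambda)\theta^2\to0,
\end{gather*}
where $\lambda$ is the recomputed value in the variant. The last two facts imply $\sum_kJ_{k-2}(e^{6k\theta^2}-1)=o(\kappa)$, because $e^{tx}-1\leq te^x$ for $t\in[0,1]$.

Lemma~\ref{lem:chi} therefore verifies the assumptions of Lemma~\ref{lem:gauss} with $\bar\mu=(1+O(\gamma)+o(1))\mu$. Lemma~\ref{lem:valid} gives tests with errors at most $(1+o(1))\delta_\beta$, and an additional $n$th observation can be ignored. By \eqref{eq:tail}, we conclude that $Z\leq(1+o(1))\bar\mu$. This completes the proof of Theorem~\ref{thm:sharp}.

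\section{Application: Allocating a Simulation Budget}\label{sec:app}

Fix $s_D$ and $t=s_P+s_Q$, with $\eps\to0$ and $t=o(n/\eps^2)$. Every split of $t$ lies in the regime of Theorem~\ref{thm:sharp} and has the same value of $\kappa(s/n)$. A split that maximizes $G$ therefore maximizes the achievable $Z$, up to a factor $1+o(1)$. From \eqref{eq:G},
\[
G=\frac{s_D}{s^2}\Bigl[s_Dt^2+2s_Ps_Q(t-s_D)\Bigr].
\]
If $t>s_D$, the maximum is at $s_P=s_Q$. If $t<s_D$, it is at $s_Q=0$. When $t=o(s_D)$ we have $G\sim s_P^2+s_Q^2$, so the even split needs $\sqrt2+o(1)$ times as many simulations as the best one.

We can also optimize over all three budgets for a given total $s=o(n/\eps^2)$. By the display, the largest value of $g$ for a given $c$ is $c(1-c)^2/2$ if $c\leq1/2$, and $c^2(1-c)^2$ otherwise. The overall maximum is $2/27$, attained at $a=b=c=1/3$. In particular, when the optimal total is $o(n)$, it is attained by taking
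\[
(1+o(1))\Bigl(\frac{Z^2n^2}{16e\,\eps^4}\Bigr)^{1/3}
\]
samples from each source.

\section{Conclusion}

We determined the feasible region of asymmetric LFHT up to universal constants for all budgets and all error probabilities at most $1/3$. We also determined it up to a factor $1+o(1)$ when $\eps\to0$ and $\smed=o(n/\eps^2)$. We have not determined the leading constant for fixed $\eps$, or for $\smed=\Omega(n/\eps^2)$. For intermediate $\lambda$, we know $\kappa(\lambda)$ through the two variational formulas in \eqref{eq:kappa} and Lemma~\ref{lem:weights}(i), and we do not know a closed form.

\appendix

\section{Proofs for the Upper Bound}\label{app:ub}

\subsection{The Labels at One Element}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
All expectations and norms are under $\rho_i=(x,y,t)$. Let $\tau=\E u_\beta$ and $r'=c/(a+c)$, so that $r'\leq r$.

\emph{The mean.} Under $H_1$,
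\[
\rho_i-\rho=\tau\,(1,-(1-r),-r),\qquad \lambda_i\tau=a(1-a)s(P(i)-Q(i)).
\]
Hence $\psi_i=\tau^2[1-(1+\eta r)(1-r)^2]\geq(1-\eta)r(2-r)\tau^2$. Under $H_0$,
\[
\rho_i-\rho=\tau\,(-(1-r'),1,-r'),\qquad \lambda_i\tau=b(1-b)s(Q(i)-P(i)).
\]
Hence $\psi_i=\tau^2[r'(2-r')+\eta r]$. The claims about $\psi_i$ follow from $a^2(1-a)^2r(2-r)=g_1$ and $b^2(1-b)^2r'(2-r')=g_0$. Under both hypotheses we also have
\begin{align}\label{eq:tau}
\psi_i\geq\eta r\tau^2,\qquad |x-a|,|y-b|\leq|\tau|,\qquad|t-c|\leq r|\tau|,\qquad t\leq r .
\end{align}
The last bound holds because $t=r(1-x)$ under $H_1$ and $t=r'(1-y)$ under $H_0$. The first bound is the reason for the factor $1+\eta r$ in $h$.

\emph{The linear part.} Let $\bar u_0=u_0-\E u_0$ and $\bar u_1=u_1-\E u_1$. Then
\[
\pm h_i'=(\E u_1)(\bar u_1+\bar u_0)-\bigl(\E u_1+(1+\eta r)\E u_0\bigr)\bar u_0 .
\]
Since $u_0+u_1=c-\one\{\ell=D\}$, we have $\|\bar u_1+\bar u_0\|^2=t(1-t)\leq r$, and the coefficient in the second term is at most $2r|\tau|$ in absolute value. Thus $\|h_i'\|\leq3\sqrt r|\tau|\leq C\sqrt{\psi_i}$.

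\emph{The degenerate part.} We have $\pm h_i''=\bar u_1^{\otimes2}-(1+\eta r)\bar u_0^{\otimes2}$. Put $v=a(1-a)$, so that $rv=ac\leq\sqrt g$. Since $b\leq\min\{a,1-a\}$, we have $b(1-b)\leq v$, and therefore $\|\bar u_0\|^2,\|\bar u_1\|^2\leq v+|\tau|$. Also,
\begin{align*}
\|\bar u_1^{\otimes2}-\bar u_0^{\otimes2}\|^2&=x^2(1-x)^2+y^2(1-y)^2-2x^2y^2\\
&=x^2t(2y+t)+y^2t(2x+t)=:\Gamma(x,y,t).
\end{align*}
It follows that $\|h_i''\|\leq\sqrt{\Gamma(x,y,t)}+\eta\sqrt g+r|\tau|$. By \eqref{eq:tau}, it remains to show that $\Gamma(x,y,t)\leq(1+O(\eta))g+Cr\tau^2$.

Suppose first that $|\tau|\leq\eta v$. Then $x\leq(1+\eta)a$, $t\leq(1+\eta)c$ and $y\leq b+\eta v\leq2a$. The polynomial $\Gamma$ is homogeneous of degree four with nonnegative coefficients, and $\Gamma(a,b,c)=g$. For $0\leq y'\leq2a$,
\[
v\,\partial_y\Gamma(a,y',c)\leq a(b+c)(10a^2c+4ac^2)\leq14g .
\]
Hence $\Gamma(x,y,t)\leq(1+\eta)^4\,\Gamma(a,b+\eta v,c)\leq(1+\eta)^4(1+14\eta)g$.

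Suppose instead that $|\tau|>\eta v$. We have $t(1-t)\leq c(a+b)+r|\tau|\leq2r(v+|\tau|)$. The identity $\bar u_1^{\otimes2}-\bar u_0^{\otimes2}=(\bar u_1+\bar u_0)\otimes\bar u_1-\bar u_0\otimes(\bar u_1+\bar u_0)$ then gives
\[
\Gamma(x,y,t)\leq t(1-t)\bigl(\|\bar u_0\|+\|\bar u_1\|\bigr)^2\leq8r(v+|\tau|)^2\leq32r\tau^2/\eta^2 .\qedhere
\]
\end{proof}

\subsection{Moments and Tails}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Expand $F^t$ as a sum over sequences of $2t$ indices in $[k]$. By degeneracy, a term has mean zero if some index occurs exactly once. This gives the first two moments.

Every remaining sequence uses at most $t$ distinct indices. The number of such sequences is at most $\binom kt t^{2t}$ if $t\leq k$, and at most $k^{2t}$ otherwise. Both bounds are at most $(ekt)^t\leq t!\,(e^2k)^t$. Each term has mean at most $K^{t-2}\|\varphi\|^2$ in absolute value, by bounding all but two factors by $K$ and applying Cauchy--Schwarz.
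\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
For $0\leq y<1/(2K)$, expanding the exponential gives
\[
\log\E e^{y\sum_iX_i}\leq y^2v^2\Bigl(\frac12+\frac{Ky}{1-Ky}\Bigr)\leq\frac{y^2v^2}{2(1-2Ky)} .
\]
The Chernoff bound then gives the Bernstein-type inequality $\Pr[\sum_iX_i>v\sqrt{2x}+2Kx]\leq e^{-x}$. Taking $x=(1+\eta)^2z^2/2$ proves the claim for all $z$ above some $z_*(\eta)$, since $e^{-x}\leq\bPhi(z)$ for such $z$.

Now let $0.4\leq z\leq z_*(\eta)$. Then $\bPhi(z)-\bPhi((1+\eta)z)$ is bounded below by a positive function of $\eta$. Since $\E|X_i|^3\leq(\E X_i^2\,\E X_i^4)^{1/2}\leq5K\,\E X_i^2$, the Berry--Esseen theorem gives
\[
\Pr\Bigl[\sum_iX_i>(1+\eta)zv\Bigr]\leq\bPhi((1+\eta)z)+O(K/v).
\]
This suffices if $v/K$ exceeds a constant depending on $\eta$. Otherwise, Chebyshev's inequality gives $\Pr[\sum_iX_i>C_\eta Kz^2]\leq\bPhi(z_*(\eta))$ for large $C_\eta$.
\end{proof}

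\begin{proof}[Proof of Lemma~\ref{lem:counts}]
The function $f(k)=k(k-1)w(k)$ is $K$-Lipschitz for some $K=K(w)$, and is within factors depending on $w$ of $(k-1)_+$. For $N\sim\Poi(\lambda_i)$, it follows that $\E f(N)\geq\min\{\lambda_i,\lambda_i^2\}/C$. We claim that
\[
\log\E e^{-yf(N)}\leq-y(1-Cy)\,\E f(N)\qquad(0\leq y\leq1).
\]
If $\lambda_i\leq1$, this follows from $e^{-t}\leq1-t+t^2/2$ for $t\geq0$ and $\E f(N)^2\leq C\lambda_i^2$. If $\lambda_i>1$, let $N'$ be an independent copy of $N$. By Jensen's inequality and symmetry,
\[
\E e^{-y(f(N)-\E f(N))}\leq\E\cosh\bigl(yK(N-N')\bigr)=e^{2\lambda_i(\cosh(yK)-1)}\leq e^{Cy^2\lambda_i},
\]
which proves the claim. Apply it with $y=y_0\psi_i$, where $y_0=\min\{1/2,\eta/(2C)\}$. By independence, $\E e^{-y_0M}\leq e^{-y_0(1-\eta)\E M}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{The Choice of Weights}\label{app:weights}

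\begin{proof}[Proof of Lemma~\ref{lem:weights}]
\emph{Part (i).} For a law $\nu$ of $(A,B)$ on $[0,\infty)^2$, write
\[
\mathsf a_j=\E[A^2\poi_{\lambda A}(j)],\qquad \mathsf b_j=\E[B^2\poi_{\lambda A}(j)],\qquad J(\nu)=\sum_j\mathsf b_j^2/\mathsf a_j,
\]
with $0/0=0$. For any profile and any weight, two applications of Cauchy--Schwarz give
\[
\frac1{\E[1/W(\lambda A)]}\leq\E[B^2W(\lambda A)]=\sum_jw(j+2)\mathsf b_j\leq\frac{\sqrt{J(\nu)\,\E V(\lambda A)}}\lambda .
\]
Hence $\kappa_w\leq\kappa$.

For the converse, extend the definitions of $W$ and $V$ to bounded nonnegative sequences $w$, and let
\[
\Psi(w,\nu)=\E\bigl[2B^2W(\lambda A)-\lambda^{-2}V(\lambda A)\bigr]=\sum_j\bigl[2w(j+2)\mathsf b_j-w(j+2)^2\mathsf a_j\bigr].
\]
Let $\mathcal N$ be the convex set of finitely supported laws on $[0,\infty)^2$ with $\E A\leq1$ and $\E B=1$. For an integer $K\geq1$, let $\mathcal W_K=\{w:0\leq w(k)\leq K/k\text{ for all }k\geq2\}$. This set is convex and compact in the supremum norm. On $\mathcal W_K\times\mathcal N$, the function $\Psi$ is concave and continuous in $w$, and affine in $\nu$. Under these conditions, the minimax theorem of \citet{F53} gives
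\[
v_K:=\max_{w\in\mathcal W_K}\inf_{\nu\in\mathcal N}\Psi(w,\nu)=\inf_{\nu\in\mathcal N}\max_{w\in\mathcal W_K}\Psi(w,\nu).
\]
The values $v_K$ increase to a limit $v_\infty$, and the flat profile shows that $v_\infty\leq1$. We prove $\sup_w\kappa_w\geq v_\infty\geq\kappa$ in three steps.

\emph{Step 1: a weight from a maximizer.} Let $w$ attain $v_K$. Replace $w(k)$ by $w(k)+t/k$ for $k\leq k_0$, and by $K/k$ for $k>k_0$. The result is a weight. The function $W$ does not decrease, and $V(x)$ increases by at most $2Kt+t^2+K^2x/k_0$. Thus $\inf_\nu\Psi$ falls by an arbitrarily small amount when $t>0$ is small and $k_0$ is large.

Given $\Lambda=\lambda A$, choose $B$ proportional to $1/W(\Lambda)$. Then $\Psi=2x-y\leq x^2/y$, where $x=1/\E[1/W(\Lambda)]$ and $y=\lambda^{-2}\E V(\Lambda)$. Taking the infimum over $\Lambda$ shows that $\sup_w\kappa_w\geq v_K$.

\emph{Step 2: a limiting law.} Choose $\nu_K\in\mathcal N$ with $\max_{\mathcal W_K}\Psi(\cdot,\nu_K)\leq v_\infty+1/K$. These laws are tight, so a subsequence converges weakly to a law $\nu$ with $\E A\leq1$. Under weak convergence, $\mathsf a_j$ is continuous and $\mathsf b_j$ is lower semicontinuous. Hence $\Psi(w,\nu)\leq v_\infty$ for every finitely supported $w\geq0$. Optimizing each coordinate of $w$ gives $J(\nu)\leq v_\infty$.

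We check that $B$ loses no mass in the limit. For $1\leq t\leq K$, the sequence $w(k)=t/(k+t^2)$ belongs to $\mathcal W_K$, and has $V(x)\leq x/4$ and $W(x)\geq t/(x+2+t^2)$. Under $\nu_K$, we therefore have $\E[B^2W(\lambda A)]\leq1+1/\lambda$. By Cauchy--Schwarz and $\Pr[B>t^2]\leq t^{-2}$,
\[
\bigl(\E[B\,\one\{B>t^2\}]\bigr)^2\leq\Bigl(1+\frac1\lambda\Bigr)\E\Bigl[\frac{\one\{B>t^2\}}{W(\lambda A)}\Bigr]\leq\Bigl(1+\frac1\lambda\Bigr)\frac{\lambda+3}t .
\]
Letting $K\to\infty$ and then $t\to\infty$ gives $\E_\nu B=1$.

\emph{Step 3: a profile from the limit.} Fix $R\geq1$ and $t\in(0,1)$. Starting from $\nu$, set $B=0$ unless $A,B\leq R$, and then replace $(A,B)$ by $(1,0)$ with probability $t$. Neither operation increases $J$, and we still have $\E A\leq1$. For an integer $k\geq1$, define
\[
A^{(k)}=\frac1k+\Bigl(1-\frac1k\Bigr)\min\Bigl\{\frac{\lfloor kA\rfloor}k,k\Bigr\},\qquad B^{(k)}=\frac{\lfloor kB\rfloor}k .
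\]
This pair takes finitely many values, with $A^{(k)}>0$ and $\E A^{(k)}\leq1$. Its coefficients converge to those of $(A,B)$ as $k\to\infty$. They also satisfy $\mathsf a_j\geq t\poi_\lambda(j)$ and $\mathsf b_j\leq R^2(\lambda R)^j/j!$, so $J$ converges by dominated convergence. Dividing $B^{(k)}$ by its mean gives a profile. Hence
\[
\kappa\leq\frac{v_\infty}{\bigl((1-t)\,\E_\nu[B\,\one\{A,B\leq R\}]\bigr)^4}.
\]
Letting $t\to0$ and $R\to\infty$ proves (i).

\emph{Part (ii).} The quantity $U(\lambda)=\lambda^2/\kappa_w(\lambda)$ is the supremum of $(\E[1/W(\Lambda)])^2\,\E V(\Lambda)$ over $\E\Lambda\leq\lambda$, so it is nondecreasing. Replacing $\Lambda$ by $0$ with probability $1-t$ shows that $U(t\lambda)\geq t^3U(\lambda)$. These are the two claims for $\kappa_w$, and they pass to $\kappa$ by (i).

\emph{Part (iii).} For $w(k)=1/k$, we have $1/W(x)\leq x+2$ and $V(x)\leq\min\{1,x\}$. Therefore
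\[
\frac{\lambda^2}{(\lambda+2)^2\min\{1,\lambda\}}\leq\kappa_w(\lambda)\leq1 .
\]

\emph{Part (iv).} Here $W(x)\geq e^{-x}+t/(x+2)$. Treating $x\leq1$ and $x>1$ separately gives $1/W(x)\leq1+3x/t$. By Minkowski's inequality, $\sqrt{V(x)}\leq\sqrt{x^2e^{-x}}+t\sqrt x\leq(e^{-1/2}+t)\sqrt x$. Thus $\kappa_w(\lambda)\geq\lambda(1+3\lambda/t)^{-2}(e^{-1/2}+t)^{-2}$.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $\eta=\gamma/20$, and let $\varsigma_i$ be the random sign in $\Theta_i$. Consider the event
\[
\Bigl|\frac1n\sum_{i<n}A_i-\E A\Bigr|\leq\eta,\qquad
\Bigl|\frac1n\sum_{i<n}B_i-1\Bigr|\leq\eta,\qquad
\Bigl|\frac1n\sum_{i<n}\varsigma_iB_i\Bigr|\leq\eta .
\]
By Bernstein's inequality, it fails with probability at most $C\exp(-\min\{n,s\}/C)$. The prefactor covers bounded values of $n$.

On this event, each total $\Omega_\ell=\sum_i\omega_\ell(i)$ lies in $[1-2\eta,1+2\eta]$. Since $|\phi_\beta(P)-\phi_\beta(Q)|=1$ in \eqref{eq:masses},
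\[
\|P-Q\|_1\geq\frac{\|\omega_P-\omega_Q\|_1-|\Omega_P-\Omega_Q|}{\Omega_P}\geq\frac{2\eps'(1-2\eta)}{1+2\eta}\geq2\eps .
\]
Our test simulates the counts at element $n$ and, in the variant, those from $\ell_*$. Given the instance, it then holds $\Poi(s_\ell\Omega_\ell)$ samples from each source $\ell$. This number is at least $s_\ell/(1+\gamma)$ except with probability $e^{-s_\ell/C}$. The test orders each batch randomly and runs the assumed tester on the first $s_\ell/(1+\gamma)$ samples. A union bound gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
The count $N$ has the same law under $\M_0$ and $\M_1$. Condition on $N=k$, and let $\theta_j=\E[\Theta^j\mid N=k]$. Odd moments vanish, and $\theta_{2t}\leq\theta_2\,\theta^{2t-2}$. The density of the labels with respect to $\rho^{\otimes k}$ is
\[
f_\beta=\E\Bigl[\prod_{j\leq k}(1+\Theta\phi_\beta(\ell_j))\Bigm|N=k\Bigr]=\sum_{I\subseteq[k]}\theta_{|I|}\prod_{j\in I}\phi_\beta(\ell_j),
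\]
where the expectation is over $\Theta$ only. In particular, $f_0=f_1$ for $k\leq1$. The AM--GM inequality, applied to the two signs of $\Theta$, gives $f_\beta\geq(1-\theta^2)^{k/2}\geq e^{-x}$, where $x=k\theta^2$.

Let $g'=G'/s^2$. Write $f_1-f_0=Y+Y'$, where $Y$ collects the terms with $|I|=2$. Under $\rho^{\otimes k}$, terms with different sets $I$ are orthogonal, so
\[
\E Y^2=\binom k2\theta_2^2\,g'=:q_k .
\]
Telescoping gives $\|\phi_1^{\otimes2t}-\phi_0^{\otimes2t}\|^2\leq t^2g'$. Since $t^2\binom k{2t}\leq\binom k2k^{2t-2}/(2t-2)!$, we obtain
\[
\E Y'^2\leq\sum_{t\geq2}\binom k{2t}\theta_{2t}^2\,t^2g'\leq q_k(\cosh x-1).
\]
Consequently,
\[
\E_\beta[X_\beta^2\mid N=k]=\E\frac{(Y+Y')^2}{f_\beta}\leq q_ke^x\cosh x\leq q_ke^{2x}.
\]
Lemma~\ref{lem:moments}, applied to $\phi_1^{\otimes2}-\phi_0^{\otimes2}$, gives $\E Y^4\lesssim\theta_2^4k^4g'\lesssim x^2q_k$. We also have $\min\{(Y+Y')^2,(Y+Y')^4\}\leq16Y^4+4Y'^2$. Hence
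\[
\E_\beta[\min\{X_\beta^2,X_\beta^4\}\mid N=k]\leq e^{3x}\,\E[16Y^4+4Y'^2]\lesssim q_kx^2e^{4x}\leq q_k(e^{6x}-1).
\]
Finally, the identity $k(k-1)\poi_y(k)=y^2\poi_y(k-2)$ gives
\[
\Pr[N=k]\,q_k=\frac{g'}2\cdot\frac{\bigl(\E[\lambda^2A^2\Theta^2\poi_{\lambda A}(k-2)]\bigr)^2}{\E[\lambda^2A^2\poi_{\lambda A}(k-2)]}=\frac{8G'\eps'^4}{n^2}J_{k-2}.
\]
Summing over $k$ proves both bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By passing to subsequences, we may assume that $\bar\mu$ is bounded or tends to infinity.

\emph{Bounded $\bar\mu$.} We may also assume that $n\E_0X_0^2\to\mu_0^2$. Under $\M_0$, independent copies $X_{0,1},\dots,X_{0,n}$ of $X_0$ are centered and satisfy Lindeberg's condition. Hence $\sum_iX_{0,i}$ converges in law to $\mathcal N(0,\mu_0^2)$, while $\sum_iX_{0,i}^2\to\mu_0^2$ and $\max_i|X_{0,i}|\to0$ in probability. The log-likelihood ratio $\sum_i\log(1+X_{0,i})$ therefore converges to $\mathcal N(-\mu_0^2/2,\mu_0^2)$. By Le Cam's third lemma \citep[Chapter~6]{V98}, it converges to $\mathcal N(\mu_0^2/2,\mu_0^2)$ under $\M_1^{\otimes n}$. The Neyman--Pearson lemma gives $y_0+y_1\leq\mu_0+o(1)\leq(1+o(1))\bar\mu$.

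\emph{Unbounded $\bar\mu$.} For $t\in[0,1]$, let $\M_t=(1-t)\M_0+t\M_1$. Both errors are at most $1/2$, so by continuity there is a $t$ for which the test outputs $1$ with probability exactly $1/2$ under $\M_t^{\otimes n}$. Let $Y=\log(d\M_t/d\M_0)=\log(1+tX_0)$. For $y>-1$,
\[
(1+y)\log(1+y)-y\leq y^2/2+O(\min\{y^2,|y|^3\}),\qquad(1+y)\log^2(1+y)\leq y^2 .
\]
By Cauchy--Schwarz, the assumptions imply $n\E_0\min\{X_0^2,|X_0|^3\}=o(\bar\mu^2)$. Thus, under $\M_t^{\otimes n}$, the sum of $n$ copies of $Y$ has mean at most $(t^2/2+o(1))\bar\mu^2$ and variance at most $\bar\mu^2$.

By Chebyshev's inequality, with probability at least $1/4$ the test outputs $1$ and this sum is at most $(t^2/2+o(1))\bar\mu^2$. Changing measure on this event gives
\[
e^{-y_0^2/2}\geq\bPhi(y_0)\geq\tfrac14\exp\bigl(-(t^2/2+o(1))\bar\mu^2\bigr),
\]
so $y_0\leq(t+o(1))\bar\mu$. Exchanging the hypotheses gives $y_1\leq(1-t+o(1))\bar\mu$. Adding the two bounds proves the lemma.
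\end{proof}

\end{document}
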